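\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\begin{center}
{\LARGE On Robust and Efficient Tempered Posteriors\\[2mm] via Chains of Escorts}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
We use the dual form of $\phi$-divergences to enlarge a given prior on a dominated model, and we update the enlarged prior with a small power $\beta$ of the ordinary likelihood. The data are i.i.d.\ with an arbitrary law $P$. We show that a posterior draw is no farther than $P$ from a given model point, simultaneously in all divergences with a normalized bounded dual criterion, up to an error whose mean is bounded by a prior mass term plus a multiple of $\sqrt\beta$ times the total variation misspecification. The same posterior satisfies oracle inequalities in expectation for total variation and for squared Hellinger distance, with constants that tend to $2$ as $\beta\to0$. The only assumption is a moment condition that makes the posterior well defined. In regular parametric models with a bounded parameter set, a suitable tuning also makes the posterior mean asymptotically efficient.}
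\vspace{3mm}\hrule

\section{Introduction}
\noindent A posterior distribution can be updated one observation at a time, and it yields efficient estimators by integration. Its weakness is that a small change in the law of the data can move it a long way. Minimum divergence functionals are often stable under such changes \cite{DL}, but applying them to continuous data usually calls for a smoothed density estimate, as in \cite{HV}.

\smallskip\noindent Cherfi \cite{Ch} sought to combine the two approaches without smoothing. He substituted for the log-likelihood the dual criterion of a $\phi$-divergence \cite{Ke,LV,BK}, which involves an auxiliary parameter called the escort. The resulting estimator is efficient when the escort is the true value. Robustness and the choice of $\phi$ were left open. The robustness of dual estimators is known to depend on both the divergence and the escort \cite{TB,AM}.

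\smallskip\noindent Robust posteriors for general models have since been built from pairwise tests. The $\rho$-posterior of Baraud and Birg\'e \cite{BB} is robust in Hellinger distance and is efficient under regularity conditions. Baraud \cite{Ba} removed the complexity assumptions and constructed a separate posterior for each of several losses. Khribch and Alquier \cite{KA} obtained a PAC-Bayesian inequality with constant $104$ in front of the squared Hellinger approximation error. None of these posteriors is updated by multiplying by a function of the new observation. Tempered posteriors \cite{WH,Zh,BPY} are updated in this way, but their usual bounds measure misspecification by Kullback--Leibler type quantities, which a slight contamination can make infinite. For finite models and total variation loss, the best constant of any density estimator is $2$ \cite{CDSS,BKM}, and it has recently been attained with the optimal sample size \cite{KST,AAC}.

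\smallskip\noindent In this Note we keep the likelihood and put the dual criteria into the prior. Starting from a density of the model, we apply a random chain of corrections, each with its own escort. We prove that a draw $Q$ from the resulting tempered posterior satisfies
\begin{equation}\label{goal}
D_\phi(P_\theta,Q)\le D_\phi(P_\theta,P)+\text{error},
\end{equation}
where $P$ is the arbitrary common law of the i.i.d.\ data and $P_\theta$ is any model point near which the prior has mass. The error is controlled in expectation, for every sample size, and uniformly over all $\phi$ with a normalized bounded dual criterion. Within this class, therefore, no divergence has to be chosen. Neither the type nor the amount of contamination has to be known, and there is no entropy condition. In bounded regular parametric models the same construction gives an efficient estimator. To our knowledge, no published posterior has property (\ref{goal}), even for total variation alone.

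\smallskip\noindent Several ideas are borrowed. The target (\ref{goal}), for total variation and finite models, is that of Bousquet, Kane and Moran \cite{BKM}. Multiplicative corrections by dual functions are used in boosted density estimation \cite{CN}. Correcting a fit on its own level sets, so that it serves many losses, is the principle of multicalibration and omniprediction \cite{HKRR,GKRSW}. Our mixing step is that of \cite{LB}, and the proofs use localization \cite{Ca} and leave-one-out stability \cite{BE}. The new point is that a prior which is stable under these corrections makes the likelihood carry them out, at a statistical cost of the order of one correction, however long the chains selected by the data may be.

\smallskip\noindent Section \ref{estimation} recalls the duality and defines the posterior. Section \ref{properties} states its properties. Section \ref{conclusion} contains final remarks, and Section \ref{proofs} the proofs.

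\section{Estimation}\label{estimation}
\subsection{Background on dual divergences}
\noindent Let $\lambda$ be a $\sigma$-finite measure on a space $\mathcal X$ with a countably generated $\sigma$-field. The model consists of probabilities $P_\theta=p_\theta\lambda$, where $\theta$ ranges over a measurable space $\Theta$ and $p_\theta(x)$ is finite and jointly measurable. The observations $X_1,\dots,X_n$ are i.i.d.\ with an arbitrary law $P=p\lambda+P^\perp$, where $P^\perp$ is singular, and $\Pn$ is their empirical measure. We write $Q=q\lambda$ and $Qg=\int g\dd Q$. Integrals with no measure indicated are with respect to $\lambda$. Put
\[
V(P,Q):=\sup_A|P(A)-Q(A)|,\qquad H^2(P,Q):=\int\big(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ}\big)^2 .
\]

\noindent Let $\phi$ be convex and continuous on $[0,\infty)$, with $\phi(1)=0$, right derivative $\phi'$, and $\phi'(\infty)<\infty$. Put $F(y,z):=z\phi(y/z)$ and $F(y,0):=y\phi'(\infty)$. The $\phi$-divergence is
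\[
D_\phi(P_\theta,P):=\int F(p_\theta,p)+\phi(0)P^\perp(\mathcal X).
\]
Define
\[
\psi(u):=u\phi'(u)-\phi(u),\qquad \|\phi\|:=\int_{(0,\infty)}(1+c)\dd\phi'(c).
\]
The function $\psi$ is nondecreasing, and $\|\phi\|$ is the sum of the oscillations of $\phi'$ and $\psi$. When $\|\phi\|<\infty$, both functions extend to $[0,\infty]$, with $\psi(0)=-\phi(0)$ and
\begin{equation}\label{psi}
0\le\psi(u)-\psi(0)=\int_{(0,u]}c\dd\phi'(c)\le\|\phi\|\min(u,1).
\end{equation}
Since $\phi$ lies above its tangents,
\begin{equation}\label{fenchel}
F(y,z)\ge y\phi'(u)-z\psi(u)\quad\text{for all }u\in[0,\infty],\quad\text{with equality at }u=y/z .
\end{equation}
We use the convention $0/0=1$. The dual criterion with escort $\theta$ is
\[
h_\phi(\theta,q,x):=\int\phi'\Big(\frac{p_\theta}{q}\Big)p_\theta-\psi\Big(\frac{p_\theta(x)}{q(x)}\Big).
\]
For $q=p_\alpha$ it is the criterion of \cite{Ch}. By (\ref{fenchel}), its mean under $Q$ equals $D_\phi(P_\theta,Q)$, while its mean under $P$ is at most $D_\phi(P_\theta,P)$.

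\smallskip\noindent We measure the error in (\ref{goal}) by
\[
\delta_\theta(P,Q):=\sup_{\|\phi\|\le1}\big\{D_\phi(P_\theta,Q)-D_\phi(P_\theta,P)\big\}.
\]
For $t\in[0,1]$ let $\phi_t(u):=\min(t,1-t)-\min(tu,1-t)$. Then $\|\phi_t\|\le1$, the associated $\psi$ is bounded by $1$ in absolute value, and
\begin{equation}\label{bayesrisk}
D_{\phi_t}(P_\theta,P)=\min(t,1-t)-\inf_A\{tP_\theta(A)+(1-t)P(A^c)\}.
\end{equation}
Every $\phi$ of finite norm equals $\int(1+c)\phi_{1/(1+c)}\dd\phi'(c)$ plus a multiple of $u-1$; see \cite{LV}. Hence the supremum defining $\delta_\theta$ may be restricted to the functions $\phi_t$. By (\ref{bayesrisk}), the difference $D_{\phi_t}(P_\theta,Q)-D_{\phi_t}(P_\theta,P)$ is $2$-Lipschitz in $t$, and $2$-Lipschitz in $P_\theta$ for the distance $V$. Also $0\le\delta_\theta\le1/2$, and the choice $t=1/2$ gives
\begin{equation}\label{tv}
V(P_\theta,Q)\le V(P_\theta,P)+2\delta_\theta(P,Q).
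\end{equation}
Up to normalization, $\delta_\theta(P,Q)$ is Le Cam's deficiency of the experiment $(P_\theta,P)$ with respect to $(P_\theta,Q)$ \cite{To}. It is small when some Markov kernel nearly preserves $P_\theta$ and nearly sends $P$ to $Q$. This interpretation is not used in the proofs.

\subsection{The escorted posterior}
\noindent We first fix a distribution on divergences. Let $\cF$ be the set of convex $\phi$ for which $\phi(u)/(\sqrt u-1)^2$ extends continuously to $[0,\infty]$, equipped with the uniform norm of this ratio. It contains the power divergences of orders $0<\gamma<1$, including the Hellinger one, and the Jensen--Shannon divergence. The set $\cF$ is separable. Its members of finite norm $\|\phi\|$ are dense, as one sees by replacing $\phi$ by its tangents outside $[1/b,b]$ and letting $b\to\infty$. Fix a sequence $\chi_1,\chi_2,\dots$ in $\cF$, with $\|\chi_j\|\le1$, whose positive multiples are dense. We take $8\chi_1$ equal to $2(\sqrt u-1)^2$ on $[1/4,25/4]$ and to its tangents outside.

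\smallskip\noindent Let $\omega$ be the law of the following random function $\phi$. Draw $l\ge1$ with probability $2^{-l}$. With probability $1/2$, take $\phi=2^{-l}\phi_t$, with $t$ uniform on $\{i2^{-l}:0<i<2^l\}$. Otherwise take $\phi=2^{-l}\chi_j$, where $j\ge1$ has probability $2^{-j}$.

\smallskip\noindent Let $\pi$ be a prior on $\Theta$ satisfying the following condition.
\begin{enumerate}
\item[(R.1)] For all $x\in\mathcal X$ and $m\ge1$, \ $0<\int p_\theta(x)^m\,\pi(\mathrm d\theta)<\infty$.
\end{enumerate}
An escort $\theta$ acts on a density $q$ by mixing or by tilting:
\[
M_\theta q:=\frac{17p_\theta+q}{18},\qquad
T_{\theta,\phi}\,q:=\frac{q\,e^{-h_\phi(\theta,q,\cdot)}}{\int q\,e^{-h_\phi(\theta,q,\cdot)}}
=\frac{q\,e^{\psi(p_\theta/q)}}{\int q\,e^{\psi(p_\theta/q)}}.
\]
A \emph{chain of escorts} starts at $p_\alpha$, with $\alpha\sim\pi$. At each step we draw $\theta\sim\pi$ and $\phi\sim\omega$ independently, and apply $M_\theta$ or $T_{\theta,\phi}$, each with probability $1/2$. Let $\Pi^{(k)}$ be the law of a chain of $k$ steps. We denote a chain and its final density by the same letter $q$.

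\smallskip\noindent Given $\beta\in(0,1/4]$ and $a\ge0$, the \emph{escorted posterior} is
\begin{equation}\label{posterior}
\Pi_n(\mathrm dq):=\frac{\prod_{i=1}^nq(X_i)^\beta\;\Pi(\mathrm dq)}{\int\prod_{i=1}^nq(X_i)^\beta\;\Pi(\mathrm dq)},
\qquad \Pi:=\Pi^{(0)}+(n+1)^{-a}\sum_{k\ge1}2^{-k}\Pi^{(k)}.
\end{equation}
The constant $a$ serves only to obtain efficiency; the robustness results allow $a=0$.

\smallskip\noindent To each chain we attach a parameter $\vartheta(q)$. For a chain of length zero it is $\alpha$. Otherwise it is the first element of a fixed $V$-dense sequence in $\Theta$ such that $V(P_\vartheta,Q)\le\inf_\theta V(P_\theta,Q)+1/n$. When $\Theta$ is a bounded subset of $\mathbb R^d$, the Bayes type estimator is
\[
\widehat\alpha_n:=\int\vartheta(q)\,\Pi_n(\mathrm dq).
\]

\begin{remark}{\rm
\begin{enumerate}
\item The posterior is defined at every sample. By (\ref{psi}) and the bound $e^z\le1+2z$ on $[0,1]$, we have $T_{\theta,\phi}\,q\le q+2p_\theta$. A chain with escorts $\theta_1,\dots,\theta_k$ thus ends below $p_\alpha+2\sum_jp_{\theta_j}$, and the denominator in (\ref{posterior}) is finite by (R.1) and H\"older's inequality. It is positive because $n$ mixing steps make $q$ positive at any $n$ given points with positive probability. This is the only role of (R.1).
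\item Updating is sequential. One passes from $\Pi_n$ to $\Pi_{n+1}$ by multiplying by $q(X_{n+1})^\beta$, multiplying the mass of the chains of positive length by $\{(n+1)/(n+2)\}^a$, and normalizing.
\item The reason for the tilt is as follows. If $D_\phi(P_\theta,Q)>D_\phi(P_\theta,P)$, then $h_\phi(\theta,q,\cdot)$ has a smaller mean under $P$ than under $Q$. A small tilt by $-h_\phi$ then increases the expected log-likelihood.
\end{enumerate}}
\end{remark}

\section{Robustness and asymptotic properties}\label{properties}
\noindent For a probability $\rho$ on $\Theta$ that does not depend on the data, put
\[
\cK:=\mathrm{KL}(\rho,\pi)+a\log(n+1)+3,\qquad
\langle G\rangle:=\E\iint G(\theta,q)\,\Pi_n(\mathrm dq)\,\rho(\mathrm d\theta),
\]
where $\mathrm{KL}$ is the Kullback--Leibler divergence. The measure $\rho$ plays no part in the procedure and may depend on $P$. The letter $C$ denotes universal constants.

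\begin{theorem}\label{T1}{\rm
Assume (R.1) and $0<\beta\le2^{-10}$. For every $n\ge2$, every law $P$ and every $\rho$,
\[
\big\langle\delta_\theta(P,Q)\big\rangle\le C\sqrt\beta\int V(P,P_\theta)\,\rho(\mathrm d\theta)+C\sqrt{\frac{\cK+\log n}{\beta n}} .
\]}
\end{theorem}

\begin{corollary}\label{C1}{\rm
Under the assumptions of Theorem \ref{T1}, let $\theta\in\Theta$ and $r>0$ satisfy
\[
-\log\pi\{\alpha:V(P_\alpha,P_\theta)\le r\}+(a+1)\log(n+1)+3\le\beta nr^2 .
\]
Then for every $P$, with $\epsilon:=V(P,P_\theta)$,
\begin{align*}
\E\int\delta_\theta(P,Q)\dd\Pi_n&\le C\sqrt\beta\,\epsilon+Cr,\\
\E\int V(P,Q)\dd\Pi_n&\le(2+C\sqrt\beta)\,\epsilon+Cr,\\
\E\int V(P_{\vartheta(q)},P_\theta)\dd\Pi_n&\le(2+C\sqrt\beta)\,\epsilon+Cr .
\end{align*}}
\end{corollary}

\begin{remark}{\rm
\begin{enumerate}
\item The constant $2$ in the second inequality cannot be lowered by any estimator \cite{CDSS,BKM}. The coefficient $1$ in (\ref{goal}) cannot be lowered either, since a consistent procedure has $Q\to P$ when $P$ is another point of the model.
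\item Let $\beta=\beta_n\to0$ with $n\beta_n/\log n\to\infty$, and keep $a$ fixed. For every $\theta$ in the total variation support of $\pi$, the expected deficiency tends to zero \emph{uniformly over all laws} $P$. On a nonatomic space, $P$ itself cannot be estimated uniformly in total variation.
\item Suppose that $P=(1-\kappa)P_\theta+\kappa R$. The choice $\phi(u)=((1-\kappa)u-1)_+$ gives $\int((1-\kappa)p_\theta-q)_+\le2\delta_\theta(P,Q)$. Posterior draws thus nearly belong to the same Huber neighborhood as $P$, although $\kappa$ is unknown.
\item Mixing alone does not suffice. On three points, take $P_0=(\frac12,\frac12,0)$, $P_1=(1-\zeta,0,\zeta)$ and $P=(1-\epsilon)P_0+\epsilon(0,0,1)$. Up to a constant, the expected log-likelihood of $(1-w)P_0+wP_1$ is
\[
\tfrac{1-\epsilon}2\log\{(1+w-2\zeta w)(1-w)\}+\epsilon\log w .
\]
Its maximizer tends to $\sqrt\epsilon$ as $\zeta\to0$. For small $\zeta$, a fixed prior with full support on these mixtures therefore leads, at any fixed temperature, to a limiting total variation error of order $\sqrt\epsilon$.
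\end{enumerate}}
\end{remark}

\noindent For divergences that are quadratic near $1$, the remainder has the faster order $\cK/n$.

\begin{theorem}\label{T2}{\rm
Let $\phi\in\cF$ and $\eta>0$. There are $\beta_1>0$ and $C_1<\infty$, depending only on $\phi$, $\eta$ and the fixed sequence $(\chi_j)$, with the following property. Under (R.1), for every $\beta\le\beta_1$, every $n\ge2$, every law $P$ and every $\rho$,
\begin{align}
\Big\langle\big[D_\phi(P_\theta,Q)-D_\phi(P_\theta,P)\big]_+\Big\rangle
&\le\eta\int H^2(P,P_\theta)\,\rho(\mathrm d\theta)+\frac{C_1\cK}{\beta n},\label{fast}\\
\E\int H^2(P,Q)\dd\Pi_n&\le(2+\eta)\int H^2(P,P_\theta)\,\rho(\mathrm d\theta)+\frac{C_1\cK}{\beta n}.\label{hell}
\end{align}}
\end{theorem}

\noindent If $\phi''(1)>0$, then $H^2$ is at most a multiple of $D_\phi$, so the first term in (\ref{fast}) is an arbitrarily small relative error. By convexity, (\ref{hell}) and the second inequality of Corollary \ref{C1} also hold for the posterior mean density.

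\smallskip\noindent We now turn to efficiency, under the following conditions.
\begin{enumerate}
\item[(R.2)] The set $\Theta\subset\mathbb R^d$ is bounded and Borel. The model is differentiable in quadratic mean at an interior point $\theta_0$, with score $\dot\ell$ and nonsingular information matrix $I$. For every $b>0$, \ $\inf_{|\alpha-\theta_0|\ge b}H(P_\alpha,P_{\theta_0})>0$.
\item[(R.3)] The prior has a bounded Lebesgue density, continuous and positive at $\theta_0$.
\end{enumerate}

\begin{theorem}\label{T3}{\rm
Assume (R.1--3) and $P=P_{\theta_0}$. Fix $\beta\in(0,1/4]$ and $a>(d+1)/2$, and let $\theta_n:=\theta_0+I^{-1}\Pn\dot\ell$. Then the total variation distance between the posterior law of $\sqrt n(\vartheta-\theta_n)$ and $\mathcal N(0,(\beta I)^{-1})$ tends to zero in probability. Moreover $\sqrt n(\widehat\alpha_n-\theta_n)\to0$ in probability, so that
\[
\sqrt n\,(\widehat\alpha_n-\theta_0)\overset{d}{\longrightarrow}\mathcal N(0,I^{-1}).
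\]}
\end{theorem}

\begin{remark}{\rm
Take $P_\theta=\mathcal N(\theta,\mathrm{Id})$, the uniform prior on the unit ball of $\mathbb R^d$, $\beta=2^{-10}$ and $a=d+1$. A total variation ball of radius $r\le1$ centered in the model has prior mass at least $r^d$, and $|\alpha-\theta|\le3V(P_\alpha,P_\theta)$. Corollary \ref{C1} gives, for all $P$ and all $\theta$ in the unit ball,
\[
\E|\widehat\alpha_n-\theta|\le C\Big(V(P,P_\theta)+\sqrt{d\log n/n}\Big).
\]
Up to the logarithm in the second term, this is the minimax rate under contamination \cite{CGR}. By Theorem \ref{T3}, the same estimator is efficient at every interior point, for fixed $d$.}
\end{remark}

\section{Concluding remarks}\label{conclusion}
\noindent The escorted posterior is updated sequentially, uses no smoothing, and requires neither a preliminary estimate of the escort nor the choice of a divergence. Its robustness comes from the prior. Under the conditions of Theorem \ref{T3}, quantiles of the rescaled draws $\widehat\alpha_n+\sqrt\beta(\vartheta-\widehat\alpha_n)$ give asymptotically exact confidence intervals for each coordinate of $\theta_0$.

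\smallskip\noindent The results have limits. They are bounds in expectation for i.i.d.\ data, and they do not cover an adversary who inspects the sample. The draws $Q$ lie in an enlargement of the model, unlike those of \cite{BB,Ba,KA}. In parametric models the remainder contains a logarithm that \cite{BB,Ba} can avoid. For a finite model and total variation alone, the bounds of \cite{KST,AAC} are sharper than ours. Finally, evaluating a chain requires one integral for each tilt, and we prove nothing about the mixing time of samplers for (\ref{posterior}).

\section{Proofs}\label{proofs}
\noindent In the proofs of Theorems \ref{T1} and \ref{T2} we fix $n$, $P$ and $\rho$, with $\cK<\infty$. Write $\mu:=\Pi_n$. Let $\mu'$ be the posterior formed from the same measure $\Pi$ and from $X_1,\dots,X_{n-1}$. Let $\mu'_x\propto q(x)^\beta\mu'$, so that $\mu=\mu'_{X_n}$. The average $\langle\cdot\rangle'$ is defined like $\langle\cdot\rangle$, with $\mu'$ in place of $\mu$.

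\smallskip\noindent Put $\varkappa:=(n+1)^{-a}/4$. Appending one step to a chain shows that, for measurable $G\ge0$,
\begin{equation}\label{shift}
\int G\dd\Pi\ge\varkappa\iint\Big[G(M_\theta q)+\sum_\phi\omega(\phi)\,G(T_{\theta,\phi}\,q)\Big]\Pi(\mathrm dq)\,\pi(\mathrm d\theta).
\end{equation}
We combine this with the standard entropy inequality
\begin{equation}\label{dv}
\int G\dd\rho\le\mathrm{KL}(\rho,\pi)+\log\int e^G\dd\pi,
\end{equation}
noting that $\mathrm{KL}(\rho,\pi)+\log(2/\varkappa)\le\cK$.

\smallskip\noindent For $\theta\in\Theta$ and $K\ge2$, put $H_\theta:=H(P,P_\theta)$, $V_\theta:=V(P,P_\theta)$ and
\[
f_K:=\min(p,Kp_\theta),\qquad\varepsilon_K:=1-\int f_K,\qquad f:=f_2,\qquad\varepsilon:=\varepsilon_2 .
\]
The dependence of these four quantities on $\theta$ is implicit. Since $y^2-2z^2\le2(y-z)^2$,
\begin{equation}\label{eps}
f_K\le Kf,\qquad\varepsilon_K\le\varepsilon\le\min(V_\theta,2H_\theta^2).
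\end{equation}
We also write $H^2(f,q)=\int(\sqrt f-\sqrt q)^2$ for nonnegative functions, so that $H^2(f,p_\theta)\le H_\theta^2$. Define
\[
\Delta:=\frac1\beta\int\big[(1-\beta)f+\beta q-f^{1-\beta}q^\beta\big],\qquad
\cR:=\int H_\theta^2\dd\rho+\frac{\cK}{\beta n}.
\]
The inequality $f^{1-\beta}q^\beta\le(1-2\beta)f+2\beta\sqrt{fq}$ gives
\begin{equation}\label{young}
H^2(f,q)\le\Delta .
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
\noindent We use two lemmas, proved below. The first comes from the mixing steps and the second from the tilts.

\begin{lemma}\label{L1}{\rm
Each of $\langle\Delta\rangle$, $\langle\Delta\rangle'$, $\langle H^2(P_\theta,Q)\rangle$ and $\langle H^2(P_\theta,Q)\rangle'$ is at most $C\cR$.}
\end{lemma}

\begin{lemma}\label{L2}{\rm
Let $K\ge2$ and $\tau,w\in(0,1]$. For each $(\theta,q)$ choose a function $\phi$ from a finite set, measurably and without using the data. Assume that $\|\phi\|\le1$, that $|\psi|\le1$, and that either $\phi=0$ or $\omega(\tau\phi)\ge w$. Put
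\[
g:=\psi(p_\theta/q),\qquad\Gamma:=\int gf_K+\varepsilon_K\psi(0)-Qg,
\]
\[
S:=\E\iint V(\mu'_x,\mu')\,f(x)\,\lambda(\mathrm dx)\,\rho(\mathrm d\theta).
\]
Then
\begin{gather}
D_\phi(P_\theta,Q)-D_\phi(P_\theta,P)\le\Gamma+\varepsilon/K,\label{L2a}\\
S\le\beta\Big\langle\Delta+\int|q-f|\Big\rangle',\label{L2b}\\
\langle\Gamma\rangle\le\tau\langle Qg^2\rangle+\frac{\cK+\log(1/w)}{\beta n\tau}+\int\sqrt{\frac\varepsilon n}\dd\rho
+K\min\Big\{2S,\ \sqrt\beta\,\langle P_\theta g^2+16\Delta\rangle'\Big\}.\label{L2c}
\end{gather}}
\end{lemma}

\noindent Put $A:=\langle\delta_\theta(P,Q)\rangle$, $\overline V:=\int V_\theta\dd\rho$ and $r^2:=(\cK+\log n)/(\beta n)$. Since $A\le1/2$, we may assume $r<1/2$. Since $H^2\le2V$, we have $\cR\le2\overline V+r^2$.

\smallskip\noindent We first bound $S$. For each $\theta$, the measure $P-f\lambda$ has mass $\varepsilon\le V_\theta$. Averaging over $\rho$ gives $\E V(\mu,\mu')\le S+\overline V$. By (\ref{tv}),
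\[
\langle V(P_\theta,Q)\rangle'\le\langle V(P_\theta,Q)\rangle+S+\overline V\le2A+2\overline V+S .
\]
Also $\int|q-f|\le2V(P_\theta,Q)+2V_\theta$. Hence (\ref{L2b}) and Lemma \ref{L1} give $S\le\beta(C\cR+4A+6\overline V+2S)$, and therefore
\begin{equation}\label{S}
S\le8\beta A+C\beta(\overline V+r^2).
\end{equation}

\noindent Take $K=\beta^{-1/2}$ and $\tau=2^{-l}\in(r,2r]$. For each $(\theta,q)$ choose $\phi=\phi_t$, where $t$ is the first maximizer of $D_{\phi_t}(P_\theta,Q)-D_{\phi_t}(P_\theta,P)$ on the grid $\{i\tau:0<i<2^l\}$. By the Lipschitz property in $t$, the maximum is at least $\delta_\theta(P,Q)-2\tau$. Lemma \ref{L2} applies with $w=\tau^2/2\ge1/n$. Combining (\ref{L2a}), (\ref{L2c}) and (\ref{S}),
\[
A\le3\tau+\frac{r^2}\tau+\frac1{\sqrt n}+16\sqrt\beta\,A+C\sqrt\beta\,(\overline V+r^2).
\]
As $16\sqrt\beta\le1/2$, we obtain $A\le C\sqrt\beta\,\overline V+Cr$, which is the claim.

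\subsection*{Proof of Lemma \ref{L1}}
\noindent Since $H^2(P_\theta,Q)\le2H_\theta^2+2\Delta$ by (\ref{young}), it suffices to treat $\Delta$. We give the proof for $\mu$. The proof for $\mu'$ is the same, with $n-1\ge n/2$ observations.

\smallskip\noindent Let $L(q):=\prod_iq(X_i)^\beta$ and $\Lambda_\theta:=\int L(M_\theta q)\,\Pi(\mathrm dq)\big/\int L\dd\Pi$. Then $\Lambda_\theta\ge18^{-\beta n}$. By (\ref{shift}) and (\ref{dv}), for every sample,
\begin{equation}\label{Lambda}
\int\log\Lambda_\theta\dd\rho\le\cK .
\end{equation}

\noindent Fix $\theta$ and put $m:=1-\varepsilon$. If $m=0$, then $\Delta=1\le2H_\theta^2$. Suppose $m>0$. Generate the sample by declaring each observation, independently, \emph{regular} with probability $m$. Regular observations have density $f/m$, and the others have law $(P-f\lambda)/\varepsilon$. Let $N$ be the number of regular observations, and put $s:=\beta N/m$. Let $\E_*$ denote expectation given the labels and the irregular observations.

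\smallskip\noindent Let $\nu$ be the posterior formed from $\Pi$ and the irregular observations alone. With
\[
Z(q):=\prod_{i\ \rm regular}\Big(\frac{q(X_i)}{f(X_i)}\Big)^\beta,
\]
we have $\mu=Z\nu/\nu(Z)$. Because $M_\theta q\ge q/18$ everywhere,
\[
\Lambda_\theta\ge18^{-\beta(n-N)}\,\frac{\nu(Z\circ M_\theta)}{\nu(Z)} .
\]
Jensen's inequality then yields
\begin{equation}\label{jensen}
\frac s2\mu(\Delta)\le\log\mu(e^{s\Delta/2})\le\log\nu(Ze^{s\Delta/2})-\log\nu(Z\circ M_\theta)+\log\Lambda_\theta+\beta(n-N)\log18 .
\end{equation}
We compare the first two terms on the right with $B:=\nu(e^{-s\Delta/2})$, which is constant under $\E_*$.

\smallskip\noindent Since $\int f^{1-\beta}q^\beta=m+\beta(\varepsilon-\Delta)$, we have $\E_*Z(q)\le e^{s(\varepsilon-\Delta)}$. Hence
\begin{equation}\label{num}
\E_*\log\nu(Ze^{s\Delta/2})\le s\varepsilon+\log B .
\end{equation}
Next, $f\le4M_\theta q$. Using $\log u\le u-1$, the convexity of $H^2(f,\cdot)$ and (\ref{young}),
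\[
\int f\log\frac f{M_\theta q}\le\int\frac{(f-M_\theta q)^2}{M_\theta q}\le9H^2(f,M_\theta q)\le9H_\theta^2+\frac\Delta2 .
\]
Thus $\E_*\log Z(M_\theta q)\ge-9sH_\theta^2-s\Delta/2$. Jensen's inequality for the probability $\widetilde\nu:=e^{-s\Delta/2}\nu/B$ gives
\begin{equation}\label{den}
\E_*\log\nu(Z\circ M_\theta)\ge\log B+\widetilde\nu\Big(\frac{s\Delta}2+\E_*\log Z\circ M_\theta\Big)\ge\log B-9sH_\theta^2 .
\end{equation}

\noindent Insert (\ref{num}) and (\ref{den}) in (\ref{jensen}). The term $\log B$ cancels, so no information on $\nu$ is needed. As $\E s=\beta n$, $\E(n-N)=n\varepsilon$ and $\varepsilon\le2H_\theta^2$, we obtain
\[
\E[s\,\mu(\Delta)]\le34\,\beta nH_\theta^2+2\,\E\log\Lambda_\theta .
\]
On the event $N\ge nm/2$ we have $s\ge\beta n/2$. By Chebyshev's inequality, its complement has probability at most $\min\{1,4\varepsilon/(nm)\}$, which is at most $5\varepsilon$. Since $\Delta\le1+m/\beta$, the complement contributes at most $5\varepsilon+4/(\beta n)$ to $\E\mu(\Delta)$. Therefore
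\[
\E\mu(\Delta)\le78H_\theta^2+\frac{4\,\E\log\Lambda_\theta+4}{\beta n}.
\]
This bound also holds when $m=0$, because then $\Delta=1$, $H_\theta^2\ge1/2$ and $\log\Lambda_\theta\ge-\beta n\log18$. Integrating with respect to $\rho$ and using (\ref{Lambda}) completes the proof.

\subsection*{Proof of Lemma \ref{L2}}
\noindent\emph{Part (i): duality.} Apply (\ref{fenchel}) with $u=p_\theta/q$, first for $z=q$ and then for $z=f_K$. This gives
\[
D_\phi(P_\theta,Q)=\int\phi'(p_\theta/q)\,p_\theta-Qg\le\int F(p_\theta,f_K)+\int gf_K-Qg .
\]
On $\{p>Kp_\theta\}$, inequality (\ref{fenchel}) with $u=1/K$ gives $F(p_\theta,p)\ge F(p_\theta,f_K)-(p-f_K)\psi(1/K)$. For the singular part we have $\phi(0)=-\psi(0)\ge-\psi(1/K)$. Hence
\[
\int F(p_\theta,f_K)\le D_\phi(P_\theta,P)+\varepsilon_K\psi(1/K).
\]
Since $\psi(1/K)\le\psi(0)+1/K$ by (\ref{psi}), inequality (\ref{L2a}) follows.

\medskip\noindent\emph{Part (ii): the effect of one observation.} Let $f(x)>0$ and put $U:=(q(x)/f(x))^\beta$, a function of $q$. Then $\mu'_x=U\mu'/\mu'(U)$. In any normed space, normalizing a vector at most doubles its distance to a given unit vector. Applying this in $L^1(\mu')$ and in $L^2(\mu')$,
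\[
V(\mu'_x,\mu')\le\mu'|U-1|,\qquad H^2(\mu'_x,\mu')\le4\mu'\big[(\sqrt U-1)^2\big]\le4\mu'\big[(U-1)^2\big].
\]
The nonnegative function $e(y):=1-\beta+\beta y-y^\beta$ satisfies
\[
|y^\beta-1|\le e(y)+\beta|y-1|,\qquad(y^\beta-1)^2\le2e(y).
\]
The second inequality is a restatement of $y^{2\beta}\le1-2\beta+2\beta y$. Since $\int_{f>0}f\,e(q/f)\le\beta\Delta$, integration over $x$ gives (\ref{L2b}), and also
\begin{equation}\label{Hstab}
\int H^2(\mu'_x,\mu')\,f(x)\,\lambda(\mathrm dx)\le8\beta\,\mu'(\Delta).
\end{equation}

\noindent\emph{Part (iii): comparison of $\Pn g$ with $Qg$.} If $L(q)>0$, then
\[
L(T_{\theta,\tau\phi}\,q)/L(q)=\exp\big\{\beta n(\tau\Pn g-\log Qe^{\tau g})\big\}.
\]
This ratio equals $1$ when $\phi=0$. By (\ref{shift}) with $G=L$, its integral with respect to $\pi\otimes\mu$ is at most $1+1/(\varkappa w)\le2/(\varkappa w)$. Since $|\tau g|\le1$, we have $\log Qe^{\tau g}\le\tau Qg+\tau^2Qg^2$. Jensen's inequality in $q$ and (\ref{dv}) in $\theta$ now give
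\begin{equation}\label{emp}
\langle\Pn g-Qg\rangle\le\tau\langle Qg^2\rangle+\frac{\cK+\log(1/w)}{\beta n\tau}.
\end{equation}

\noindent\emph{Part (iv): a lower bound for $\Pn g$.} Fix $\theta$, put $m_K:=1-\varepsilon_K$, and recall that $\psi(0)\le g\le\psi(0)+1$. If $m_K=0$, then $\Pn g\ge\int gf_K+\varepsilon_K\psi(0)$ with no error term. Otherwise label the observations as in the proof of Lemma \ref{L1}, with $f_K$ in place of $f$. Let $N$ be the number of regular ones, and put
\[
\overline g:=\frac1{m_K}\int gf_K,\qquad G_x(q):=g(x)-\overline g .
\]
Then $|G_x|\le1$ and $\int G_x(q)f_K(x)\,\lambda(\mathrm dx)=0$ for every $q$. Bounding $g$ from below by $\psi(0)$ at the irregular observations,
\[
\Pn g\ge\int gf_K+\varepsilon_K\psi(0)-\Big|\frac Nn-m_K\Big|+\frac1n\sum_{i\ \rm regular}G_{X_i}(q).
\]
We have $\E|N/n-m_K|\le\sqrt{\varepsilon/n}$. By exchangeability, the expected $\mu$-integral of the last term is
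\[
J_\theta:=\E\int\mu'_x(G_x)f_K(x)\,\lambda(\mathrm dx)=\E\int(\mu'_x-\mu')(G_x)\,f_K(x)\,\lambda(\mathrm dx).
\]
Since $f_K\le Kf$, we get $\int|J_\theta|\dd\rho\le2KS$.

\smallskip\noindent For the other bound, let $W$ be the square root of $\mathrm d\mu'_x/\mathrm d\mu'$, and write $W^2-1=2(W-1)+(W-1)^2$. The Cauchy--Schwarz inequality gives
\[
|(\mu'_x-\mu')(G_x)|\le2H(\mu'_x,\mu')\sqrt{\mu'(G_x^2)}+H^2(\mu'_x,\mu')
\le\sqrt\beta\,\mu'(G_x^2)+\frac2{\sqrt\beta}H^2(\mu'_x,\mu').
\]
Moreover $\int G_x^2f_K(x)\,\lambda(\mathrm dx)\le\int g^2f_K\le KP_\theta g^2$. With (\ref{Hstab}), this gives
\[
\int|J_\theta|\dd\rho\le K\sqrt\beta\,\langle P_\theta g^2+16\Delta\rangle'.
\]
Combining these bounds with (\ref{emp}) proves (\ref{L2c}).

\subsection*{Proof of Corollary \ref{C1}}
\noindent Let $\rho$ be $\pi$ conditioned on the ball in the statement. For $\alpha$ in this ball, $V(P,P_\alpha)\le\epsilon+r$ and $\delta_\theta\le\delta_\alpha+2r$. Theorem \ref{T1} gives the first inequality. The other two follow from (\ref{tv}) and
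\[
V(P,Q)\le\epsilon+V(P_\theta,Q),\qquad V(P_{\vartheta(q)},P_\theta)\le2V(P_\theta,Q)+1/n .
\]

\subsection{Proof of Theorem \ref{T2}}
\noindent Let $\chi$ be one of the functions $\chi_j$, and define $\psi$, $g$ and $\Gamma_\chi$ from it as in Lemma \ref{L2}. We have $0\le\chi(u)\le c(u-1)^2$ for some $c$. By convexity, $0\le\chi'(u)(u-1)\le\chi(2u-1)$ for $u\ge1/2$, so $\psi(u)=O(|u-1|)$ near $1$. Also $\psi(1)=0$, so $|\psi|\le1$. There is thus a constant $c_\chi$ with $\psi(u)^2\le c_\chi(\sqrt u-1)^2/(1+u)$, and
\[
P_\theta g^2+Qg^2\le c_\chi H^2(P_\theta,Q).
\]

\noindent Apply Lemma \ref{L2} with $\tau=2^{-l}$ and $w=\omega(\tau\chi)$, choosing $\chi$ where $\Gamma_\chi>0$ and $0$ elsewhere. Lemma \ref{L1} and the bound $\sqrt{\varepsilon/n}\le\tau H_\theta^2+1/(n\tau)$ give
\begin{equation}\label{Gamma}
\langle(\Gamma_\chi)_+\rangle\le C(1+c_\chi)(\tau+K\sqrt\beta)\,\cR+\frac{\cK+1+\log(1/\omega(\tau\chi))}{\beta n\tau}.
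\end{equation}
For fixed $\chi$ and $K$, the coefficient of $\cR$ is as small as we wish once $\tau$ and $\beta$ are small.

\smallskip\noindent Let $\zeta>0$. Choose $\chi$ in the sequence and $b>0$ such that $|\phi(u)-b\chi(u)|\le\zeta(\sqrt u-1)^2$ for all $u$. Then $|D_\phi-bD_\chi|\le\zeta H^2$. By (\ref{L2a}) and (\ref{eps}),
\[
\big[D_\phi(P_\theta,Q)-D_\phi(P_\theta,P)\big]_+\le b\,(\Gamma_\chi)_++\frac{2b}KH_\theta^2+\zeta\big\{H^2(P_\theta,Q)+H_\theta^2\big\}.
\]
Choose successively $\zeta$, the pair $(b,\chi)$, $K$, $\tau$ and $\beta_1$. Inequality (\ref{fast}) then follows from (\ref{Gamma}) and Lemma \ref{L1}.

\smallskip\noindent To prove (\ref{hell}), take $\chi=\chi_1$ and write $y=\sqrt{f_K}$, $z=\sqrt{p_\theta}$, $v=\sqrt q$. A direct computation gives
\[
8\Gamma_{\chi_1}=\int\xi\,(y^2-v^2),\qquad\xi:=8g+1=\min\{(2z/v-1)_+,\,4\}.
\]
We claim that, pointwise,
\begin{equation}\label{point}
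2y(2z-v)\le2z^2+\xi\,(y^2-v^2).
\end{equation}
If $v\ge2z$, the left side is nonpositive and the right side is nonnegative. If $2z/5<v<2z$, the left side is $2yv\xi\le\xi(y^2-v^2)+2v(2z-v)$, and $v(2z-v)\le z^2$. If $v\le2z/5$ and $z>0$, then $\xi=4$ and the left side is at most $z^2+4y^2\le2z^2+4(y^2-v^2)$. This proves (\ref{point}).

\smallskip\noindent We also have $4z(\sqrt p-y)\le2(p-f_K)/\sqrt K$, since $\sqrt p+y\ge2\sqrt Kz$ wherever $p>f_K$. Consequently
\[
H^2(P,Q)-2H_\theta^2=-2+2\int\sqrt p\,(2z-v)\le8\Gamma_{\chi_1}+\frac{2\varepsilon_K}{\sqrt K}\le8(\Gamma_{\chi_1})_++\frac{4H_\theta^2}{\sqrt K}.
\]
Average this inequality, take $K$ large, and apply (\ref{Gamma}), decreasing $\beta_1$ if necessary. This gives (\ref{hell}).

\subsection{Proof of Theorem \ref{T3}}
\noindent Write $\pi(\cdot)$ for the prior density, and put $U_n:=\sqrt n\,\Pn\dot\ell$. For $t\in\mathbb R^d$ and $\alpha=\theta_0+t/\sqrt n$, define
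\[
Y_n(t):=\pi(\alpha)\prod_{i=1}^n\Big(\frac{p_\alpha(X_i)}{p_{\theta_0}(X_i)}\Big)^\beta,\qquad
Y_n^*(t):=\pi(\theta_0)\exp\Big\{\beta t^\top U_n-\frac\beta2t^\top It\Big\},
\]
with $Y_n(t)=0$ when $\alpha\notin\Theta$. By Theorem 7.2 of \cite{vdV}, differentiability in quadratic mean implies that $U_n\to\mathcal N(0,I)$ in distribution and that, for fixed $t$, the log-likelihood ratio of $\alpha$ to $\theta_0$ is $t^\top U_n-\frac12t^\top It+o_P(1)$. Hence $Y_n(t)-Y_n^*(t)\to0$ in probability.

\smallskip\noindent By (R.2), $H^2(P_\alpha,P_{\theta_0})\ge c|\alpha-\theta_0|^2$ on $\Theta$ for some $c>0$. The argument for (\ref{young}) gives $\int p_{\theta_0}^{1-\beta}p_\alpha^\beta\le1-\beta H^2(P_\alpha,P_{\theta_0})$. Since also $2\beta\le1$,
\[
\E Y_n(t)\le\|\pi\|_\infty e^{-c\beta|t|^2},\qquad\E Y_n(t)^2\le\|\pi\|_\infty^2 .
\]
Fix $b>0$. By uniform integrability, $\E\big[|Y_n(t)-Y_n^*(t)|\,1\{|U_n|\le b\}\big]\to0$ for each $t$, and this expectation is bounded by a Gaussian function of $t$ that does not depend on $n$. Dominated convergence and the tightness of $U_n$ give
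\[
\int(1+|t|)\,|Y_n(t)-Y_n^*(t)|\dd t\overset{P}{\longrightarrow}0 .
\]
The function $Y_n^*$ is proportional to the density of $\mathcal N(I^{-1}U_n,(\beta I)^{-1})$, and its integral is bounded below by a positive constant. The assertions of the theorem therefore hold for the posterior conditioned on chains of length zero.

\smallskip\noindent It remains to discard the other chains. Divide the numerator and the denominator of (\ref{posterior}) by $\prod_ip_{\theta_0}(X_i)^\beta$. Chains of length zero then contribute $n^{-d/2}\int Y_n(t)\dd t$ to the denominator. The contribution of the others has expectation at most $(n+1)^{-a}$, because $\int p_{\theta_0}^{1-\beta}q^\beta\le1$. Their posterior probability is thus $O_P(n^{d/2-a})=o_P(n^{-1/2})$. Since $\Theta$ is bounded, they change $\widehat\alpha_n$ by $o_P(n^{-1/2})$. This completes the proof.

\end{document}
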